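# Optimal Tracking of the Degree Distribution of a Markov-modulated Duplication-Deletion Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A duplication-deletion graph on $N$ nodes is modulated by a hidden Markov chain that jumps at rate $\rho$. Its degree counts are observed in noise of level $s$. We determine how accurately the stationary degree distribution of the current state can be tracked. The constant step size algorithm of Hamdi, Krishnamurthy and Yin has mean square error at best of order $\sqrt\rho+\rho N$, which corrects the bound stated for it. We give a model-free algorithm with error of order
$$\rho\log(1/\rho)+\rho\,\big(s^2\log(1/\rho)\big)^{1/3},$$
and prove a matching lower bound for all estimators. This holds for fixed $N$ and, for generic parameters, uniformly over $\rho^{-\delta}\le N\le\rho^{-1+\delta}$.

## I. INTRODUCTION

Hamdi, Krishnamurthy and Yin [1] proposed a model of a social network whose members are replaced one at a time, under rules that depend on a hidden environment. We study its fixed size version.

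The environment $\theta_n$ is a Markov chain on $\{1,\dots,M\}$ with transition matrix $I+\rho Q$. State $i$ has a connection probability $p_i$ and a deletion probability $q_i$. We assume throughout:

- **(A)** $Q$ is an irreducible generator, $p_i,q_i\in(0,1)$, the $p_i$ are not all equal, and $N\ge3$.

> **Algorithm 1: The graph process.** Given $G_n$ and $\theta_n=i$:
>
> **Step 1.** Draw an ordered pair $(w_n,u_n)$ of distinct nodes uniformly.
>
> **Step 2.** With probability $q_i$, replace $w_n$: erase its edges, join it to $u_n$, and join it to each remaining neighbor of $u_n$ independently with probability $p_i$.
>
> **Step 3.** Call the result $G_{n+1}$, and independently draw $\theta_{n+1}$.

We allow isolated nodes. A convention in [1] protects the neighbors of leaves from deletion. It does not enter the transition rates [1, Eq. (10)], and we omit it.

The complete graph can be reached from every graph. Hence $(\theta_n,G_n)$ has one closed class, which is aperiodic. We use the stationary version of this chain, with $n\in\mathbb Z$.

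Let $f_n(k)$ be the number of nodes of degree $k$, and let $g_n=f_n/N$. As in [1], the observation is $y_n=g_n+\omega_n/N$. We say that the noise has *level* $s\in[0,N]$ if, given the path $(\theta,G)$, the $\omega_n$ are independent, the law of $\omega_n$ depends only on $G_n$, and
$$\mathbf E[e^{\lambda\omega_n(k)}\mid G_n]\le e^{\lambda^2s^2/2}\qquad\text{for all }\lambda\in\mathbb R\text{ and all }k.$$
Bounded unbiased counting errors have $s=O(1)$. Observing the degree of one random node has level $N$.

### Context: Why is averaging not enough?

The target is $\bar g(\theta_n)$, where $\bar g(i)$ is the stationary expected degree distribution when the environment is frozen at $i$. The tracker of [1] is
$$\hat g_n=\hat g_{n-1}+\varepsilon(y_n-\hat g_{n-1}).\tag{1}$$
After a jump of $\theta$, the graph needs about $N$ steps to approach its new equilibrium, and (1) needs a further $1/\varepsilon$ steps. The *drift* of the degree counts, however, changes at once. We show that the drift identifies the new state, so a tracker need not wait for the graph.

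### Main Results and Paper Organization

*Notation:* Distributions are row vectors. We write $|x|$ for the Euclidean norm, $|x|_1$ for the $\ell_1$ norm, and $|x|_K=\max_{k\le K}|x(k)|$ for a cutoff $K\ge2$. Constants $c,C$, including those implicit in $\asymp$, depend only on $(Q,p,q)$ unless stated otherwise. The rate $\rho$ is always sufficiently small. Put
$$\Lambda=\log(1/\rho),\qquad \tau=\Lambda+(s^2\Lambda)^{1/3}.$$
The *risk* of a tracker is $R=\limsup_n\mathbf E|\hat g_n-\bar g(\theta_n)|^2$. The optimal filter $g_n^*=\mathbf E[\bar g(\theta_n)\mid y_k,\,k\le n]$ has risk $R^*$. In [1] the error is measured from the conditional mean. By orthogonality, that mean square error is $R-R^*$. The main tracking theorem [1, Theorem 3.1] bounds it by $O(\varepsilon+\rho+\rho^2/\varepsilon)$, which is at best $O(\rho)$.

**Result 1:** *Degree distribution analysis.* Sec. II gives the exact evolution of the expected degree distribution, with estimates uniform in $N$. It also shows that the drift identifies the state away from equilibrium.

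**Result 2:** *Optimal tracking.* Sec. III contains three statements.

- *2-a.* We find the exact order of the risk of (1). The bound stated in [1] does not hold. For fixed $N$, the best step size gives order $\sqrt\rho$.
- *2-b.* A new algorithm attains $R=O(\rho\tau)$. For fixed $N$, a variant attains $R-R^*=O(\rho^2\Lambda^2)$, nearly the square of the order stated in [1].
- *2-c.* The order $\rho\tau$ cannot be improved over the noise laws of level $s$. If $s=O(\Lambda)$, it cannot be improved for any such law.

**Result 3:** *Fast switching.* For two states, or a common deletion probability, Sec. IV shows that $R^*=O(\rho\tau)$ persists without the assumption $\rho\ll1/N$ of [1].

### Related Works

The analysis in [1] follows the regime-switching stochastic approximation of [2]. Later treatments, including a Hilbert space version, use the same recursion [3], [4].

For a slow chain observed through a known memoryless channel, the order $\rho\log(1/\rho)$ is due to Khasminskii and Zeitouni [5] and, under square loss, Golubev [6]. Here the channel is unknown and has a memory of $N$ steps, far longer than the delay $\tau$ when $N$ is large. Cube-root delays are familiar from the detection of a change of slope in regression [7]. The table in our algorithm is a partitioning regression estimate [8].

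Birth-death chains with binomial catastrophes, and their moments, were used for growing duplication graphs by Hermann and Pfaffelhuber [9]. Dey, Maitra, Manthripragada and Terlov [10] prove the power law for the growing model without deletion. They bound variances by a martingale representation and a contraction, as we do in Theorem 2.1(iii). A different fixed size duplication model is studied in [11].

## II. DEGREE DISTRIBUTION ANALYSIS OF THE FIXED SIZE GRAPH

Let $\nu=(N-2)/(N-1)$. For $p=p_i$, define a generator on $\{0,\dots,N-1\}$ by
$$L_i\varphi(k)=b_k[\varphi(k+1)-\varphi(k)]+d_k[\varphi(k-1)-\varphi(k)]+\mathbf E\varphi\big(1+\mathrm{Bin}(k-\chi_k,p)\big)-\varphi(k),$$
where $\chi_k$ is Bernoulli with mean $k/(N-1)$, and
$$b_k=\frac{(1+pk)(N-1-k)}{N-1},\qquad d_k=\frac{k\,(N-2-p(k-1))}{N-1}.$$
Put $P_i=I+q_iL_i/N$. The *drift* in state $i$ is $v_i(x)=q_i\,xL_i$. Let $\mu_n=\mathbf E[g_n\mid\theta]$, the conditional mean given the whole environment path. For zero-sum $x$, define
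$$\|x\|_W=\sup_{\mathrm{Lip}(\varphi)\le1}|x\varphi|=\sum_k\Big|\sum_{l\ge k}x(l)\Big|.$$
Note that $|x|\le|x|_1\le2\|x\|_W$.

**Theorem 2.1.** *There are $\gamma>0$, $z>1$ and $C_0$, independent of $N$ and $\rho$, such that the following hold.*

*(i) $\mathbf E[g_{n+1}\mid\theta,(G_k)_{k\le n}]=g_nP_{\theta_n}$. Each $P_i$ is stochastic, and $\|xP_i\|_W\le e^{-\gamma/N}\|x\|_W$ for zero-sum $x$. Its unique invariant distribution $\bar g(i)$ has mean $\bar m_i=1/(1-\nu p_i)$.*

*(ii) $\sum_kz^k\mu_n(k)\le C_0$, and the same bound holds for $\bar g(i)$.*

*(iii) $\mathbf E[|g_n-\mu_n|^r\mid\theta]\le C_rN^{-r/2}$ for every $r\ge2$.*

*(iv) $\bar g(i)(0)\ge c$, and $|\bar g(i)-\bar g(j)|\ge c$ whenever $p_i\ne p_j$.*

The proof is in Appendix A. The theorem and the form of $L_j$ give
$$|v_j(\mu_n)|_1\le C,\qquad|\mu_{n+1}-\mu_n|_1\le C/N,\qquad|v_j(x)|_K\le CK|x|_1,\tag{2}$$
$$|\mu_n-\bar g(i)|_1\le Ce^{-\gamma t/N}\quad\text{if }\theta=i\text{ on }[n-t,n-1].\tag{3}$$

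To identify the state from the drift, we use one more condition.

- **(B)** For each $i$, the $M$ numbers $q_j(p_j-p_i)$, $1\le j\le M$, are distinct.

Condition (B) excludes finitely many hypersurfaces in parameter space, and it always holds when $M=2$. It says that, from any equilibrium, different states move the mean degree at different speeds. Away from equilibrium these speeds can coincide. The full drift vectors nevertheless stay apart.

**Theorem 2.2.** *Assume (B) and fix $r$. For all sufficiently large $K$ and all $N>K$, if $\theta$ has at most $r$ jumps in $[n-KN,n]$, then*
$$|v_j(\mu_n)-v_l(\mu_n)|_K\ge1/K\qquad\text{for all }j\ne l.\tag{4}$$

The proof is in Appendix B. It shows that the high moments of $\mu_n$ carry a polynomial factor which records the last equilibrium visited.

## III. TRACKING THE DEGREE DISTRIBUTION

### A. Tracking Error of the Constant Step Size Algorithm

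**Theorem 3.1.** *Let $0<\varepsilon\le1$, $J=\max(N,\lceil1/\varepsilon\rceil)$ and $S=\mathbf E|y_n-g_n|^2$. The risk of (1) satisfies*
$$R_\varepsilon\asymp\varepsilon S+\frac1J+\min(1,\rho J).$$

The proof is in Appendix C.

**Corollary 3.1.** *If $\rho N\le1$, then $R_\varepsilon\ge c(\sqrt\rho+\rho N)$ for every $\varepsilon$, even without observation noise. If $S=O(1)$, then $\varepsilon=\sqrt\rho$ attains this order.*

Fix $N$ and the noise law, and take $\varepsilon=C_1\rho$. Then $R_\varepsilon$ stays bounded away from zero, while $R^*\to0$ by Theorem 3.2 below. So $R_\varepsilon-R^*$ is not $O(\varepsilon+\rho+\rho^2/\varepsilon)$.

Reading the centering in [1] as an unconditional mean does not restore the bound. Indeed $\limsup_{\rho\to0}R_\varepsilon\le C/C_1$, while $\bar g(\theta_n)$ has a fixed positive variance. For large $C_1$, the iterate therefore stays a fixed $L^2$ distance from $\mathbf E\bar g(\theta_n)$.

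### B. A Tracker with the Optimal Rate

The algorithm has two tuning constants, an integer $K$ and a number $\Gamma$. Set
$$h=\lceil\Gamma\tau\rceil,\qquad T=\lceil\Gamma N\Lambda\rceil,\qquad\eta=K^{-4}.$$
The local level and slope of the observations are
$$\ell_n=\frac1{2h}\sum_{k=n-2h+1}^ny_k,\qquad\sigma_n=\frac N{h^2}\sum_{k=n-h+1}^n(y_k-y_{k-h}).$$
A *key* $\kappa_n$ is a fixed finite-valued function of finitely many observations up to time $n$. We use two kinds.

- The *window key* $X_n$ consists of entries $0,\dots,K$ of $\ell_n$ and $\sigma_n$, rounded down to $\eta\mathbb Z$ and clipped to $[-K,K]$. Its number of values does not depend on $N$ or $\rho$.
- The *history key of depth $m$* consists of the last $m$ observations, rounded down to $2^{-m}\mathbb Z$ and clipped to $[-m,m]$.

The algorithm learns where the graph settles after each value of the key. It discards examples in which the environment appears to jump again. To this end, let $I_n=1$ if
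$$|\sigma_{k+3h}-\sigma_k|_K\le\frac1{2K}\quad\text{whenever }n+2h\le k<n+T-3h,$$
and let $I_n=0$ otherwise.

> **Algorithm 2: The tracker.** Keep a vector $H(x)$ and a counter $t(x)$ for each key value $x$, initially zero. At time $n$:
>
> **Step 1.** If $I_{n-T}=1$, put $x=\kappa_{n-T}$, increase $t(x)$ by one, and set $H(x)\leftarrow H(x)+(y_n-H(x))/t(x)$.
>
> **Step 2.** Output the Euclidean projection $\hat g_n$ of $H(\kappa_n)$ onto the probability simplex.

The algorithm does not use $M$, $Q$, $p$, $q$ or the noise law. The constants $K$ and $\Gamma$ need only exceed thresholds that depend on the model. We consider two regimes as $\rho\to0$.

- **(F)** $N$ is fixed. Constants may depend on $N$.
- **(G)** Condition (B) holds, and $\rho^{-\delta}\le N\le\rho^{-1+\delta}$ for a fixed $\delta>0$. Constants may depend on $\delta$ but not on $N$.

**Theorem 3.2 (main result).** *In either regime, fix $K$ sufficiently large and then $\Gamma$ sufficiently large. There is a constant $C$ such that the following hold for all small $\rho$, all $s\in[0,N]$ and all noise laws of level $s$.*

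*(a) With the window key, Algorithm 2 has risk*
$$R\le C\rho\big(\Lambda+(s^2\Lambda)^{1/3}\big).$$

*(b) With a history key of sufficiently large depth (depending also on $N$, $\rho$ and the noise law),*
$$R-R^*\le C\rho^2\big(\tau^2+N^2\Lambda^2R^*\big).$$
*In regime (F), this is $O(\rho^2\log^2(1/\rho))$.*

The proof is in Appendices D and E.

### C. Lower Bound for All Estimators

**Theorem 3.3.** *(a) For every $N\ge3$ and every noise law, $R^*\ge c\rho\Lambda$. This remains true if the graph itself is observed.*

*(b) For every $s\le\min(N,1/\rho)$, there is an integer-valued, zero-sum noise of level $s$ for which $R^*\ge c\rho\tau$.*

The proof is in Appendix F. Both regimes have $N\le1/\rho$. Hence, in both, the worst case of $R^*$ over noise laws of level $s$ has exact order $\rho\tau$, and Algorithm 2 attains this order.

## IV. DISCUSSION AND EXTENSION: SWITCHING FASTER THAN THE GRAPH RELAXES

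When $\rho N\ge1$, Theorem 3.1 shows that the risk of (1) is bounded below by a constant. Accurate tracking can still be possible if the model is known.

**Theorem 4.1.** *Suppose that $M=2$, or that the $q_i$ are equal and the $p_i$ are distinct. Fix $\delta>0$. Then $R^*\le C_\delta\,\rho\tau$ for all $N\ge\rho^{-\delta}$ and all noise laws of level $s\le N$.*

The proof is in Appendix G. By Theorem 3.3, this order is optimal when $s\le1/\rho$.

## V. EXAMPLES

*Example 1:* Take the parameters of [1, Example 3], namely $p=(0.05,0.2,0.4)$ and $q=(0.05,0.1,0.15)$. The three lists in (B) are $(0,0.015,0.0525)$, $(-0.0075,0,0.03)$ and $(-0.0175,-0.02,0)$. So (B) holds.

*Example 2:* For these parameters, Sec. III gives the following orders for the risk.

| Setting | Recursion (1), best step size | Algorithm 2 |
|---|---|---|
| $N$ fixed | $\rho^{1/2}$ | $\rho\log(1/\rho)$ |
| $\rho=N^{-3/2}$, $s=O(1)$ | $N^{-1/2}$ | $N^{-3/2}\log N$ |
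| $\rho=N^{-3/2}$, one sampled node | $N^{-1/2}$ | $O(N^{-5/6}\log^{1/3}N)$ |

## VI. CONCLUSION

The optimal tracking error is the jump rate times the time $\tau$ needed to detect a change of drift. The relaxation time of the graph does not enter it.

The results concern the steady state, and we give no bound on the time needed to learn the table. Theorem 3.2 does not cover growing $N$ outside regime (G). We have not determined the leading constant.

## APPENDIX

### A. Proof of Theorem 2.1

**(i)** Write $p=p_i$ and $q=q_i$, and suppose that a replacement occurs. Consider a node $x$ of degree $k$.

- It gains an edge if $w_n$ is one of its $N-1-k$ non-neighbors and is then joined to $x$. This has probability $b_k/N$.
- It survives and loses an edge if $w_n$ is one of its $k$ neighbors and is not joined to $x$ again. This has probability $d_k/N$.

Both $w_n$ and $u_n$ are uniform. If $u_n$ has degree $k$, the new node has degree $1+\mathrm{Bin}(k-\chi_k,p)$. Summing these contributions gives the recursion.

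Write $P_i=(1-q/N)\Pi+(q/N)\Pi'$. Here $\Pi'$ is the binomial kernel, and $\Pi$ moves up and down with probabilities $qb_k/(N-q)$ and $qd_k/(N-q)$. The two events above are disjoint and exclude $w_n=x$, so $b_k+d_k\le N-1$. Thus $\Pi$ is stochastic.

For $k\le N-2$ and $a=1+pk$,
$$(N-1)(b_k+d_{k+1})=a(N-1-k)+(k+1)(N-1-a)\le(N-1)^2.$$
So $\Pi$ is stochastically monotone. So is $\Pi'$, because $k-\chi_k\le k\le k+1-\chi_{k+1}$.

Direct calculation gives $b_k-d_k=1-(1-\nu p)k$ and
$$L_i\,\mathrm{id}(k)=2(1-k/\bar m_i).\tag{5}$$
Under the monotone coupling, adjacent rows of $P_i$ are therefore at mean distance $1-2q(1-\nu p)/N$. This gives the contraction with $\gamma=\min_iq_i(1-p_i)$, and hence uniqueness. Equation (5) gives the mean. The contraction also shows that $\mu_n$ is a function of $(\theta_k)_{k<n}$.

**(ii)** Let $\zeta=(1-\max_ip_i)/2$, $z=1+\zeta$ and $\varphi(k)=z^k$. The binomial move rises by at most one, and $d_k\le k$. Hence
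$$L_i\varphi(k)\le\big[\zeta(b_k-d_k)+\zeta^2k+\zeta\big]z^k\le\zeta(2-\zeta k)z^k\le C_0-z^k.$$
So $\mu_{n+1}\varphi-C_0\le(1-q_{\theta_n}/N)(\mu_n\varphi-C_0)$. Iterate from $-\infty$. A constant environment gives the bound for $\bar g(i)$.

**(iii)** Put $\xi_{n+1}=f_{n+1}-f_nP_{\theta_n}$ and $D_n=1+\deg(u_n)+\deg(w_n)$, with degrees taken in $G_n$. At most $D_n$ edges change in a step, so
$$\|f_{n+1}-f_n\|_W\le2D_n,\qquad\|\xi_{n+1}\|_W\le2D_n+2\mathbf E[D_n\mid G_n].\tag{6}$$
Given $\theta$, the $\xi_n$ are martingale differences. By (ii), all conditional moments of $D_n$ are bounded. Moreover,
$$g_n-\mu_n=\frac1N\sum_{k\le n}\xi_kP_{\theta_k}\cdots P_{\theta_{n-1}}.\tag{7}$$
The $k$th term, including the factor $1/N$, has $L^r$ norm at most $C_rN^{-1}e^{-\gamma(n-k)/N}$. Burkholder's inequality for Hilbert-valued martingale differences, $\|\sum_k Y_k\|_r\le C_r(\sum_k\|Y_k\|_r^2)^{1/2}$, gives (iii).

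**(iv)** Balance at $k\le N-2$ gives $d_{k+1}\bar g(i)(k+1)\le2(k+1)\bar g(i)(k)$. Also $d_{k+1}\ge(k+1)(1-p)/2$. Thus $\bar g(i)(k)\le(4/(1-p))^k\,\bar g(i)(0)$, and the tail bound (ii) forces $\bar g(i)(0)\ge c$.

Finally, $|\bar m_i-\bar m_j|\ge|p_i-p_j|/2$. By (ii), a bounded number of coordinates accounts for at least half of this difference. ∎

### B. Proof of Theorem 2.2

Suppose the claim fails, and take $n=0$. Then there are fixed $j\ne l$ and a sequence of examples with $K,N\to\infty$ in which $v_j(\mu_0)-v_l(\mu_0)\to0$ coordinatewise.

Pass to a subsequence along which the list of states visited in $[-KN,0]$ is fixed and the sojourn lengths divided by $N$ converge in $[0,\infty]$. At least one limit is infinite. Let $i$ be the state of the last sojourn with infinite limit.

*Step 1: Moment equations.* Put $a_m(x)=\sum_k\binom km x(k)$. As $N\to\infty$, the generator has birth rate $1+pk$, death rate $k$, and a jump to $1+\mathrm{Bin}(k,p)$ at rate one. On the polynomial $\binom km$, the error of this approximation is $O_m((1+k)^{m+1}/N)$. Hence, uniformly over distributions $x$ obeying Theorem 2.1(ii),
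$$a_m(xL)=-\alpha_m(p)a_m(x)+\beta_m(p)a_{m-1}(x)+O_m(1/N),$$
where
$$\alpha_m(p)=(1-p)m+1-p^m,\qquad\beta_m(p)=pm+1-p+p^{m-1}.$$

By (3) and the tail bound, the moments at the end of the last long sojourn converge to $a_m(0)=\prod_{k=1}^m\beta_k(p_i)/\alpha_k(p_i)$. After that time, the recursion for $\mu_n$ is an Euler scheme, with vanishing error, for the triangular system
$$\dot a_m=q(t)\big[-\alpha_m(p(t))a_m+\beta_m(p(t))a_{m-1}\big],\qquad a_0=1.\tag{8}$$
The coefficients are piecewise constant, and $t$ runs over a bounded interval $[0,t_*]$. Thus $a_m(\mu_0)\to a_m^*:=a_m(t_*)$.

*Step 2: A conserved exponent.* Define the strictly decreasing function
$$e(p)=\frac{1-p}p-\frac1{1-p}.$$
Since
$$\frac{\beta_m(p)}{\alpha_m(p)}=\frac p{1-p}\Big(1+\frac{e(p)}m+O(m^{-2})\Big),\tag{9}$$
we have $a_m(0)\asymp(m+1)^{e(p_i)}\big(p_i/(1-p_i)\big)^m$.

Let $Y$ solve $\dot Y=q(t)[p(t)-(1-p(t))Y]$ with $Y(0)=p_i/(1-p_i)$. It stays in a compact subset of $(0,\infty)$. For $w_m(t)=(m+1)^{e(p_i)}Y(t)^m$,
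$$q\Big[-\alpha_m+\beta_m\frac{w_{m-1}}{w_m}\Big]=qm\Big[\frac pY-(1-p)\Big]+O(1)=\frac{\dot w_m}{w_m}+O(1),$$
uniformly in $m\ge1$ and $t$.

For large $C$, the sequences $Ce^{Ct}w_m$ and $C^{-1}e^{-Ct}w_m$ are therefore a supersolution and a subsolution of (8). They enclose $a_m$ at $t=0$ and at $m=0$. Since $\beta_m>0$, induction on $m$ shows that they enclose it throughout. Hence
$$a_m^*\asymp m^{e(p_i)}\,Y(t_*)^m,\tag{10}$$
with constants that may depend on $t_*$ but not on $m$.

*Step 3: Contradiction.* The generators have rates $O(1+k)$ and move up by at most one. So $v_j(\mu_0)-v_l(\mu_0)$ has uniformly exponential tails, and each of its moments tends to zero. Put
$$\Delta=q_jp_j-q_lp_l,\qquad\Delta'=q_j(1-p_j)-q_l(1-p_l).$$
By Step 1,
$$(\Delta'm+\Delta+\Delta'+o_m)\,a_m^*=(\Delta m+\Delta'+o_m')\,a_{m-1}^*,$$
where $o_m$ and $o_m'$ are exponentially small.

By (10), $a_m^*/a_{m-1}^*$ is bounded away from $0$ and $\infty$. So $\Delta$ and $\Delta'$ are either both zero, or both nonzero with the same sign. The first case gives $(p_j,q_j)=(p_l,q_l)$, contrary to (B).

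In the second case, $\tilde p=\Delta/(\Delta+\Delta')$ lies in $(0,1)$, and $a_m^*/a_{m-1}^*$ has the expansion (9) with $p=\tilde p$. Therefore
$$a_m^*\asymp m^{e(\tilde p)}\big(\tilde p/(1-\tilde p)\big)^m.$$
Comparison with (10) gives $e(\tilde p)=e(p_i)$, so $\tilde p=p_i$. This says that $q_j(p_j-p_i)=q_l(p_l-p_i)$, again contrary to (B). ∎

### C. Proof of Theorem 3.1

Let $c_t=\varepsilon(1-\varepsilon)^t$. In steady state, $\hat g_n-\bar g(\theta_n)=U_n+V_n+W_n$, where
$$U_n=\sum_{t\ge0}c_t(y-g)_{n-t},\qquad V_n=\sum_{t\ge0}c_t(g-\mu)_{n-t},\qquad W_n=\sum_{t\ge0}c_t\mu_{n-t}-\bar g(\theta_n).$$
Conditioning on $(\theta,G)$ and then on $\theta$ shows that these terms are orthogonal. The first satisfies $\mathbf E|U_n|^2=\varepsilon S/(2-\varepsilon)$.

*The term $W$.* Summing (3) over the time of the last jump gives $\mathbf E|\mu_n-\bar g(\theta_n)|\le C\rho N$. Also $\sum_tc_t\mathbf P(\theta_{n-t}\ne\theta_n)\le C\rho/\varepsilon$. Since $|W_n|\le\sqrt2$, we get $\mathbf E|W_n|^2\le C\min(1,\rho J)$.

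For the converse, choose $i,j$ with $Q_{ij}>0$ and $p_i\ne p_j$. The average $\sum_tc_t\mu_{n-t}$ moves by at most $C/J$ per step. Let $t=\lfloor c_*\min(J,1/\rho)\rfloor$ with $c_*$ small.

- If $t\ge1$, the event $\{\theta_0=i,\theta_t=j\}$ has probability at least $c\rho t$. On it, $|W_0|+|W_t|\ge c$ by Theorem 2.1(iv).
- If $t=0$, then $J$ is bounded. The average is a function of $(\theta_k)_{k<n}$. Given that past, $\bar g(\theta_n)$ has expected conditional variance at least $c\rho$.

By stationarity, $\mathbf E|W_n|^2\ge c\min(1,\rho J)$ in both cases.

*The term $V$.* Let $c'_t=e^{-\gamma t/N}$. By (7), orthogonality and Young's convolution inequality,
$$\mathbf E|V_n|^2\le CN^{-2}\|c*c'\|_{\ell_2}^2\le C\min(\varepsilon,1/N).$$

It remains to show that $\mathbf E|V_n|^2\ge c/J$ when $\rho J\le1$. Condition on the event that $\theta=i$ on $[-C_2N,2J]$, which has probability at least $c$. For large $C_2$, (3) and Theorem 2.1(iv) give $\mu_k(0)\ge c$ on $[0,2J]$.

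The integer $f_k(0)$ is unchanged if no replacement occurs. It decreases if an isolated node is replaced. Hence, for $0\le k<2J$,
$$\mathbf E[\xi_{k+1}(0)^2\mid\theta]\ge q_i(1-q_i)\mu_k(0)\ge c.$$

Let $V_n'$ be the part of $V_n$ contributed in (7) by the $\xi_k$ with $k\ge1$. It is orthogonal to the rest of $V_n$, and
$$V_n'-V_{n-1}'P_i=N^{-1}\sum_{k=1}^nc_{n-k}\xi_k.$$
Sum over $1\le n\le2J$ and use $(xL_i)(0)=\nu x(1)-2x(0)$:
$$\sum_{k=1}^{2J}\big(1-(1-\varepsilon)^{2J-k+1}\big)\xi_k(0)=NV'_{2J}(0)-q_i\sum_{n=0}^{2J-1}\big(\nu V_n'(1)-2V_n'(0)\big).$$
The left side has conditional $L^2$ norm at least $c\sqrt J$. The right side has norm at most $7J\max_n\|V_n'\|_2$. So some $V_n'$ has conditional second moment at least $c/J$. Removing the conditioning and using stationarity completes the proof. ∎

### D. Accuracy of the Level and the Slope

Call a time $n$ *steady* if $\theta$ is constant on $[n-2h,n]$. Call a steady time *accurate* if
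$$|\ell_n-\mu_n|_K\le\eta\quad\text{and}\quad|\sigma_n-v_{\theta_n}(\mu_n)|_K\le\eta.$$

**Lemma D.1.** *Suppose that $N$ is fixed, or that $N\ge\rho^{-\delta}$. Fix $K$, and then take $\Gamma$ large. For small $\rho$, given $\theta$, each steady time is accurate with probability at least $1-\rho^4$.*

*Proof.* Condition on $\theta$ and let $j=\theta_n$. Each coordinate of the noise in $\ell_n$ is sub-Gaussian with variance proxy at most $1/(2h)$. For $\sigma_n$ the proxy is $2s^2/h^3$. Both are at most $2/(\Gamma\Lambda)$. For large $\Gamma$, the noise in these $2(K+1)$ coordinates is therefore at most $\eta/3$, except with probability $O(\rho^5)$. It remains to treat the noiseless statistics.

*Fixed $N$.* The noiseless slope is $O(1/h)$. By (3), $v_j(\mu_n)\to0$, and the window average of $\mu_k-\mu_n$ tends to zero. By (7), each coordinate of the window average of $g_k-\mu_k$ is a martingale sum whose squared increment bounds total $O(1/h)$. Azuma's inequality gives the claim.

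*The case $N\ge\rho^{-\delta}$.* Here $\Lambda=O(\log N)$, so $h=o(N)$. By Theorem 2.1(ii) and (iii), there is a constant $C_3$ such that the event
$$\mathcal T_k=\{\text{all degrees in }G_k\text{ are at most }C_3\log N,\ \ |g_k-\mu_k|\le N^{-1/3}\}$$
fails with probability at most $N^{-1-5/\delta}$. So it holds throughout the window except with probability $\rho^5$.

Let $\lambda=\min(\log z,1/(4C_3))$. On $\mathcal T_k$, for large $C_3$ and then large $N$,
$$|g_k-\mu_k|_1\le N^{-1/4},\qquad\sum_de^{\lambda d}g_k(d)\le C_0+1.\tag{11}$$
The first bound and (2) settle the level.

The noiseless slope equals $\sum_k\varpi_k\big(v_j(g_k)+\xi_{k+1}\big)$, with fewer than $2h$ weights $\varpi_k\in[0,1/h]$ that sum to one. By (2) and (11), its drift part is within $CK(N^{-1/4}+h/N)=o(1)$ of $v_j(\mu_n)$.

On $\mathcal T_k$, the Cauchy–Schwarz inequality and (11) give $\mathbf E[e^{\lambda D_k/2}\mid G_k]\le C$. By (6), the centered variable $\xi_{k+1}(d)\mathbf 1_{\mathcal T_k}$ thus has conditional moment generating function at most $e^{Ct^2}$ for $|t|\le c$. Chernoff's bound gives
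$$\mathbf P\Big(\Big|\sum_k\varpi_k\xi_{k+1}(d)\mathbf 1_{\mathcal T_k}\Big|>\eta/3\Big)\le2e^{-c\eta^2h}.$$
This is $O(\rho^5)$ for large $\Gamma$. A union bound over $d\le K$ finishes the proof. ∎

### E. Proof of Theorem 3.2

For a key $\kappa$, put
$$\psi(x)=\mathbf E[\bar g(\theta_0)\mid\kappa_0=x],\qquad\operatorname{mse}(\kappa)=\mathbf E|\bar g(\theta_0)-\psi(\kappa_0)|^2.$$
Let $\mathcal F_0$ be generated by $(\theta_k,G_k,y_k)_{k\le0}$. In both regimes, $\rho T\to0$. In (F), take $K\ge N$. In (G), take $K$ as in Theorem 2.2 with $r=\lceil2/\delta\rceil$.

Let $\mathcal B$ be the event that some steady time in $[0,T]$ is inaccurate or, in (G), that $\theta$ has more than $r$ jumps in $[-KN,T]$. The first possibility has probability at most $(T+1)\rho^4$. The second has probability at most $(C\Lambda\rho^\delta)^{r+1}$. Hence $\mathbf P(\mathcal B)\le\rho^2$.

*Step 1: The window key determines the target.* Call an outcome good if time $0$ is steady and $\mathcal B$ does not occur. Outcomes that are not good have probability $O(\rho h)$. By (2), clipping has no effect on good outcomes when $K$ is large.

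Take two good outcomes with the same $X_0$. Let their states at time $0$ be $j,l$ and their conditional means be $\mu,\mu'$. Then
$$|\mu-\mu'|_K\le3\eta,\qquad|v_j(\mu)-v_l(\mu')|_K\le3\eta.$$
In (F), the first inequality, (3) and Theorem 2.1(iv) force $p_j=p_l$ for large $K$. So $\bar g(j)=\bar g(l)$.

In (G), the tail bound gives $|\mu-\mu'|_1\le C(K\eta+z^{-K})$, with $C$ independent of $K$. By (2), $|v_j(\mu)-v_l(\mu)|_K\le CK^{-2}<1/K$ for large $K$. Theorem 2.2 then gives $j=l$.

On good outcomes, $\bar g(\theta_0)$ is therefore a function of $X_0$. It follows that
$$\operatorname{mse}(X)\le C\rho h.\tag{12}$$

*Step 2: The screening rule detects jumps.* Let $I=I_0$. Let $I^\circ$ be the indicator that $\theta$ is constant on $[0,T]$. We claim that
$$\mathbf P(I\ne I^\circ\mid\mathcal F_0)\le C\rho h+\mathbf P(\mathcal B\mid\mathcal F_0).\tag{13}$$
Work outside $\mathcal B$. If $I^\circ=1$, every tested difference of slopes is at most $2\eta+o(1)$. This follows from (3) in (F), and from (2) and $h=o(N)$ in (G). Hence $I=1$.

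In (F), $\mathbf P(I^\circ=0\mid\mathcal F_0)\le C\rho T\le C\rho h$, which proves (13).

In (G), consider the event that $(0,T]$ contains a jump within $4h$ of an endpoint, or two jumps within $4h$ of each other. Its conditional probability is at most $C\rho h(1+\rho T)$. Outside this event, if $\theta_k\ne\theta_{k+1}$ for some $0\le k<T$, then $k$ and $k+3h$ are steady and their slopes are compared. By (4),
$$|\sigma_{k+3h}-\sigma_k|_K\ge1/K-2\eta-o(1)>1/(2K).$$
So $I=0$, and (13) follows.

Put $u(x)=\mathbf P(I\ne I^\circ\mid\kappa_0=x)$. By (13), $\mathbf Eu(\kappa_0)^2\le C\rho^2h^2$.

*Step 3: The limit of the table.* By the ergodic theorem, the projection of each row $H(x)$ converges almost surely to a deterministic probability vector $\bar H(x)$. The variables $I$ and $\kappa_0$ use only observations before time $T$, so the noise in $y_T$ averages out. Thus
$$\bar H(x)=\frac{\mathbf E[Ig_T\mid\kappa_0=x]}{\mathbf E[I\mid\kappa_0=x]}$$
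whenever the denominator is positive. Other rows are never updated. There are finitely many rows, so bounded convergence and orthogonality give
$$R=\operatorname{mse}(\kappa)+\mathbf E|\bar H(\kappa_0)-\psi(\kappa_0)|^2.$$

Let $\beta=(1+\rho Q_{\theta_0\theta_0})^T=1-O(\rho T)$. Then
$$\mathbf E[I^\circ(g_T-\psi(\kappa_0))\mid\mathcal F_0]=\beta\,(g_0-\bar g(\theta_0))P_{\theta_0}^T+\beta\,(\bar g(\theta_0)-\psi(\kappa_0)).$$
The first term has norm at most $2Ne^{-\gamma T/N}$, which is at most $2\rho$ when $\gamma\Gamma\ge2$. When the second term is averaged given $\kappa_0$, we may replace $\beta$ by $\beta-1$, by the definition of $\psi$.

If $u(x)\le1/4$, the denominator of $\bar H(x)$ is at least $1/2$. Consequently
$$|\bar H(x)-\psi(x)|\le C\Big(u(x)+\rho+\rho T\,\mathbf E\big[|\bar g(\theta_0)-\psi(x)|\ \big|\ \kappa_0=x\big]\Big).$$
The same bound holds if $u(x)>1/4$, because the simplex has diameter $\sqrt2$. Squaring and averaging gives, for every key,
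$$R\le(1+C\rho^2T^2)\operatorname{mse}(\kappa)+C\rho^2h^2.\tag{14}$$

Part (a) follows from (12) and (14). As the depth grows, the $\sigma$-fields of the history keys increase to $\sigma(y_k:k\le0)$. By martingale convergence, $\operatorname{mse}(\kappa)\downarrow R^*$. So (14) also gives (b). ∎

### F. Proof of Theorem 3.3

Choose $i,j$ with $Q_{ij}>0$ and $p_i\ne p_j$, and let $1\le t\le\rho^{-3/4}$. Let $E_0$ be the event that $\theta=i$ on $[0,t]$. Let $E_1$ be the event that $\theta_0=i$ and $\theta$ jumps exactly once in $(0,t]$, to $j$. Then $\mathbf P(E_0)\ge c$ and $\mathbf P(E_1)\ge c\rho t$.

Let $\mathbf P_0$ and $\mathbf P_1$ be the conditional laws of the data up to time $t$. Under both conditionings, the whole past up to time $0$ has the same law. We claim that
$$\mathrm{KL}(\mathbf P_1\|\mathbf P_0)\le\Lambda/8\quad\Longrightarrow\quad R^*\ge c\rho t.\tag{15}$$

Let $F$ be the event that $g_t^*$ is closer to $\bar g(j)$ than to $\bar g(i)$. By Theorem 2.1(iv),
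$$R^*\ge c\,\mathbf P_0(F)+c\rho t\,\mathbf P_1(F^c).$$
If $\mathbf P_1(F)\le1/2$, the claim follows. Otherwise, data processing gives
$$\mathrm{KL}(\mathbf P_1\|\mathbf P_0)\ge\tfrac12\log\frac1{\mathbf P_0(F)}-\log2.$$
Then $\mathbf P_0(F)\ge\rho^{1/4}/4\ge\rho t/4$, which proves (15).

**(a)** Reveal the graph and all draws in Steps 1 and 2 of Algorithm 1. Write $\mathrm{kl}$ for Bernoulli relative entropy. Given the jump time, each step contributes at most
$$\mathrm{kl}(q_j\|q_i)+\mathbf E[\deg u_n]\,\mathrm{kl}(p_j\|p_i)\le C.$$
By convexity in the jump time, $\mathrm{KL}\le Ct$. Take $t=\lfloor c\Lambda\rfloor$ in (15).

**(b)** By (a), we may assume $s\ge\Lambda$. Let $Z(1),\dots,Z(N-1)$ be independent integers with $\mathbf P(Z=a)\propto e^{-a^2/s^2}$, and put $Z(0)=Z(N)=0$. Set $\omega(k)=Z(k)-Z(k+1)$, independently at each time. This noise is integer-valued and has zero sum.

By Poisson summation, $\sum_ae^{-(a-x)^2/s^2}$ is largest at $x=0$. Completing the square then gives $\mathbf Ee^{\lambda Z}\le e^{\lambda^2s^2/4}$. So the noise has level $s$.

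An observation is equivalent to the noisy tail counts $\sum_{l\ge k}f_n(l)+Z(k)$. Shifting $Z$ by an integer $a$ costs relative entropy $a^2/s^2$. Thus the observation laws for count vectors $f$ and $f'$ have relative entropy at most $\|f-f'\|_W^2/s^2$.

Couple the graph processes under $E_0$ and $E_1$ so that they agree up to time $0$. By (6) and Theorem 2.1(ii), $\mathbf E\|f_n-f_n'\|_W^2\le Cn^2$ for $0\le n\le t$. Joint convexity of relative entropy gives $\mathrm{KL}\le Ct^3/s^2$.

Take $t=\lfloor c(s^2\Lambda)^{1/3}\rfloor$ in (15). This is at most $\rho^{-3/4}$, because $s\le1/\rho$. ∎

### G. Proof of Theorem 4.1

Let $m_n$ be the mean of $\mu_n$. By (5), $m_{n+1}$ is a convex combination of $m_n$ and $\bar m_{\theta_n}$, with weight at least $c/N$ on the latter. Hence $m_n\in[\min_i\bar m_i,\max_i\bar m_i]$.

The first moment of $v_j(\mu_n)$ is $2q_j(1-m_n/\bar m_j)$. If the $q_j$ are equal, these moments differ by $2q\nu m_n|p_j-p_l|\ge c$. If $M=2$, one moment is nonnegative and the other is nonpositive, and their absolute values sum to at least $c|\bar m_1-\bar m_2|$.

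By the uniform exponential tails, a bounded number of coordinates carries half of the difference. So (4) holds for all large $K$, with no restriction on the number of jumps.

Lemma D.1 requires only $N\ge\rho^{-\delta}$. Repeat Step 1 of Appendix E, calling an outcome good when time $0$ is steady and accurate. This gives $R^*\le\operatorname{mse}(X)\le C\rho\tau$. ∎
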